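# Multiplicative Updates on Acyclic Path Kernels When the Loss Does Not Decompose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction with the path kernel of an acyclic digraph that has $m$ edges, $N$ paths and inputs in $[0,1]$. The Exponentiated Gradient algorithm reaches average regret $\epsilon$ after $O(\epsilon^{-2}\ln N)$ trials, but it keeps $N$ weights. We show that on every such graph, and for every integer $K\ge1$, $N^{1/K}m^{O(K\ln(1/\epsilon))}$ weights suffice. The price is a factor $\epsilon^{-O(K)}$ in the norm of the weights and in the number of trials. Among fixed bounded feature maps that approximate all path features, this trade-off between dimension and norm is optimal on every graph, up to constants in the exponents and the factor depending on $m$. The lower bound assumes that $\epsilon\le1/10$ and that $K^2\ln(1/\epsilon)$ is at most a small multiple of $\ln N$. We also prove that disjunctions of path features can be learned efficiently exactly on the graph families with polynomially many paths. This is unconditional for statistical queries and for linear separation. Assuming exponentially hard local pseudorandom generators, it holds for all algorithms with Winnow's mistake bound. Finally, for the subset kernel on Boolean sequences fixed in advance, features that change over time beat every fixed feature map.

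## 1 Introduction

Let $G$ be an acyclic digraph with $m$ edges and $N$ paths from its source to its sink. An instance $\boldsymbol x$ gives each edge an input $x_e\in[0,1]$, and each path $P$ yields the feature

$$\Phi_P(\boldsymbol x)=\prod_{e\in P}x_e .$$

Takimoto and Warmuth [TW02] showed that a multiplicative algorithm can store its $N$ path weights in $m$ edge weights, provided that the loss of a path is a sum over its edges. They also noted that the loss is usually a function of the product $\Phi_P(\boldsymbol x)$, and then it need not decompose.

This is what happens for Winnow [Lit88] and the Exponentiated Gradient algorithm (EG) [KW97]. These are the algorithms one would most like to combine with a kernel, since their bounds grow only with $\ln N$. Khardon, Roth and Servedio [KRS01] proved that simulating Winnow is #P-hard for the *subset kernel*, whose features are the $2^n$ monomials $\prod_{i\in S}z_i$. Their theorem concerns one algorithm and one family of graphs. It does not say which graphs allow the multiplicative *bounds* to be attained efficiently by other means, or how much can be saved on the remaining graphs.

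We prove four results on these questions.

1. **Compression.** For every $G$, every integer $K\ge1$ and every $\epsilon\le1/2$, there are $N^{1/K}m^{O(K\ln(1/\epsilon))}$ bounded features whose combinations of $\ell_1$-norm $\epsilon^{-O(K)}$ approximate all path features within $\epsilon$. Multiplicative updates on these features have bounds that remain logarithmic in $N$.
2. **A matching lower bound.** On every $G$, any bounded features that achieve this accuracy with norm $\epsilon^{-K}$ number at least $N^{\Omega(1/K)}$. Here $\epsilon\le1/10$ and $K^2\ln(1/\epsilon)\le c\ln N$, for an absolute constant $c>0$.
3. **A dichotomy.** On a family of graphs, disjunctions of path features are learnable with polynomially many statistical queries if and only if $N\le m^{O(1)}$. Under a cryptographic assumption, the same condition decides whether any polynomial time algorithm has Winnow's mistake bound.
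4. **Changing features.** For the subset kernel, on Boolean sequences fixed in advance, a randomized algorithm lowers the exponent $1/K$ to $2/K^2$. Its overhead is $\epsilon^{-O(K\ln K)}$ for $K\ge2$.

The closest earlier work is about the subset kernel. Klivans and Servedio [KS06] traded degree against weight by grouping variables into blocks. Chandrasekaran, Thaler, Ullman and Wan [CTUW14] combined this idea with multiplicative updates, obtaining polynomial bounds in time $\exp(n/\log^{0.99}n)$ at constant accuracy. Our first result carries their method to all acyclic graphs.

Lower bounds of a similar shape were known when the features are low-degree monomials or depend on few variables [STT12, CTUW14, BMTW19]. For arbitrary features, the best dimension bound we know of at constant accuracy is $2^{\Omega(\sqrt n)}$ [Raz03, KSh10], which places no restriction on the norm. For polynomial norm our second result gives $2^{\Omega(n/\log n)}$, which has the right exponent. Our fourth result then goes below this limit.

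The lower bounds use two tools. The first says that every graph with $N$ paths contains the subset kernel on $\lfloor\log_6N\rfloor$ variables (Section 3). The second is an $L_q$ inequality for a noise operator whose noise rate is a complex number. We give the compression in Section 4, the inequality and the lower bound in Section 5, and the dichotomy in Section 6. Section 7 treats changing features.

## 2 Preliminaries

All graphs are acyclic and may have parallel edges. Every edge lies on a source-to-sink path, and $N\ge2$. We write $N(u)$ for the number of paths from node $u$ to the sink, and $[n]=\{1,\dots,n\}$.

Each trial $t=1,\dots,T$ has three steps:

1. The algorithm receives an instance $\boldsymbol x_t$.
2. It predicts a real number $\hat y_t$.
3. It receives a convex 1-Lipschitz function $L_t:\mathbb R\to\mathbb R$ and incurs loss $L_t(\hat y_t)$.

The *regret* is its total loss minus that of the best convex combination of path features. The horizon $T$ is known.

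A *$(D,W,\epsilon)$-representation* of $G$ is a map $\boldsymbol\psi$ from instances to $[-1,1]^D$ such that every path $P$ has a vector $\boldsymbol c$ with

$$\|\boldsymbol c\|_1\le W\qquad\text{and}\qquad|\boldsymbol c\cdot\boldsymbol\psi(\boldsymbol x)-\Phi_P(\boldsymbol x)|\le\epsilon\quad\text{for all }\boldsymbol x.$$

Convex combinations of path features are then approximated equally well. The map $\Phi$ itself is an $(N,1,0)$-representation.

Given $\boldsymbol\psi$, the algorithm $\mathrm{EG}^\pm$ [KW97] keeps exponential weights on the $2D$ experts $\pm W\psi_j$ and predicts their weighted average. It charges each expert its prediction times a subgradient of $L_t$ at $\hat y_t$. These charges lie in $[-W,W]$. The standard bound for exponential weights [CL06, Theorem 2.2] and convexity give

$$\sum_tL_t(\hat y_t)\le\sum_tL_t\big(\boldsymbol c\cdot\boldsymbol\psi(\boldsymbol x_t)\big)+W\sqrt{2T\ln(2D)}\qquad\text{whenever }\|\boldsymbol c\|_1\le W.\tag{1}$$

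This remains true if the features change from trial to trial. A representation therefore yields regret at most $\epsilon T+W\sqrt{2T\ln(2D)}$.

Representations are also necessary for linear algorithms. Suppose that a deterministic algorithm chooses $\boldsymbol c_t$ of norm at most $W$ before each trial, predicts $\boldsymbol c_t\cdot\boldsymbol\psi(\boldsymbol x_t)$, and always has regret at most $\epsilon T$. Then $\boldsymbol\psi$ is a $(D,W,\epsilon)$-representation. Otherwise some path $P$ is not approximated, and an adversary can force $|\hat y_t-\Phi_P(\boldsymbol x_t)|>\epsilon$ in every trial.

Let $C_J$ be the Chebyshev polynomial of degree $J$. We use the following standard facts [Riv74]. Its roots lie in $(-1,1)$, it is bounded by 1 on $[-1,1]$, and $C_J(1)=1$, $C_J'(1)=J^2$, $C_J(3)\le6^J$. A real polynomial $Q$ of degree at most $J$ that is bounded by 1 on $[-1,1]$ satisfies

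$$|Q(\pm(1+y))|\le C_J(1+y)\le e^{J\sqrt{2y}}\qquad(y\ge0).\tag{2}$$

The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

## 3 Every Path Kernel Contains a Subset Kernel

We want to label each edge with a set $\lambda(e)\subseteq[n]$ so that every subset of $[n]$ is spelled out by some path. The Sauer–Shelah lemma gives $n=\Omega(\ln N/\ln m)$, which is too weak for our purposes. We remove the denominator by labeling along heavy paths, in the sense of [ST83].

First we make the graph binary. Let $e_1,\dots,e_k$ be the edges leaving $u$, where the head of $e_1$ has the most paths to the sink. Replace $u$ by a chain $u=u_k\to\dots\to u_1$, and let $e_i$ leave $u_i$. Call $e_1$ and the chain edges *heavy*, and call $e_2,\dots,e_k$ *light*. Every node other than the sink now has one heavy edge and at most one light edge, and the heavy edge carries at least half of its paths. Heavy edges get the empty label, so the new edges can be contracted afterwards.

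The *rank* of a node $u$ is $\lfloor\log_6N(u)\rfloor$. A light edge leaving $u$ has *type* $(i,j)$ if its head has rank $i$ and the head of the heavy edge of $u$ has rank $j-1$. Thus $i<j$.

For each type, list the $2^{j-i}-1$ nonempty subsets of $\{i+1,\dots,j\}$ in cyclic order. To label a light edge leaving $u$, count the light edges of its type that leave later nodes on the heavy path from $u$ to the sink. Use this count as the position in the cyclic list. Along any heavy path, consecutive light edges of one type then receive consecutive labels.

**Theorem 1.** *Let $n=\lfloor\log_6N\rfloor$. Every $S\subseteq[n]$ is the disjoint union of the labels on some source-to-sink path. Hence, under the substitution $x_e=\prod_{i\in\lambda(e)}z_i$, the path features of $G$ include all monomials $\prod_{i\in S}z_i$.*

*Proof.* We show by induction on $j$ that from any node $u$ of rank at least $j$, every $S\subseteq[j]$ is spelled out by a path to the sink. For $j=0$ take the heavy path. If $j\ge1$ and $j\notin S$, use the claim for $j-1$.

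Suppose that $j\in S$, and let $u=w_0,w_1,\dots$ be the heavy path. Let $w_a$ be its last node of rank at least $j$, and $w_b$ its last node of rank at least $j-1$. Then $N(w_a)\ge6^j$. Also $N(w_b)<2\cdot6^{j-1}$, because either $w_b$ is the sink or $N(w_b)\le2N(w_{b+1})$.

The light edges leaving $w_a,\dots,w_{b-1}$ all have types of the form $(i,j)$. The path counts of their heads sum to

$$N(w_a)-N(w_b)>\tfrac23\,6^j .$$

If each type $(j-l,j)$ occurred at most $2^l-2$ times among them, this sum would be at most

$$\sum_{l\ge1}(2^l-2)\,6^{j-l+1}=\tfrac35\,6^j .$$

So some type $(i,j)$ occurs at least $2^{j-i}-1$ times, and all of its labels appear. Follow the heavy path to an edge of this type labeled $S\cap\{i+1,\dots,j\}$, and take that edge. Its head has rank $i$, so by induction we can continue with a path that spells out $S\cap[i]$. □

## 4 Compressing a Path Kernel

We cut each path into a bounded number of segments, and approximate the product of the segments by a polynomial of much smaller degree. Fix an integer $K\ge1$ and $0<\epsilon\le1/2$, and put

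$$s=\lceil\log_2(1/\epsilon)\rceil,\qquad r=6K^2s,\qquad d=6Ks.\tag{3}$$

Polynomials of the degree we need are known [KLS96, BCWZ99]. We give an explicit one in order to control its norm.

**Lemma 1.** *There is a polynomial $Q$ of degree at most $d$ and norm at most $6^d$ with $Q(0)=1$ and $|Q(j/r)|\le\epsilon$ for $j=1,\dots,r$.*

*Proof.* Let $J=6K$ and

$$F(y)=\frac{1-C_J(1-2y)}{2J^2y},\qquad Q(y)=F(y)^s\prod_{i=1}^s\Big(1-\frac{ry}{i}\Big).$$

The polynomial $F$ has degree $J-1$ and $F(0)=1$. So $Q$ has degree $d$ and $Q(0)=1$. For $1\le j\le s$ we have $Q(j/r)=0$. For $s<j\le r$ we have $0\le F(j/r)\le r/(J^2j)=s/(6j)$, and therefore

$$|Q(j/r)|\le\Big(\frac{s}{6j}\Big)^s\binom{j-1}{s}\le(e/6)^s\le\epsilon .$$

The roots of $C_J(1-2y)$ are positive, so its coefficients alternate and its norm is $C_J(3)$. Thus $F$ has norm at most $6^J/(72K^2)$. The product over $i$ has norm $\binom{r+s}{s}\le(20K^2)^s$. Hence $Q$ has norm at most $6^{Js}$. □

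Define the *level* of an edge with tail $u$ as the least $i\in[r]$ with $N(u)\le N^{i/r}$. Levels do not increase along a path. The edges of one level on a source-to-sink path therefore form a subpath, which we call a *segment*.

Suppose that the first and last edges of a segment have tails $u$ and $w$. There are at most $N(u)/N(w)\le N^{1/r}$ paths from $u$ to $w$. So $G$ has at most $m^2N^{1/r}$ nonempty segments, and they can be listed by a search within each level. Trivially there are also at most $rN$ of them.

The value of a segment is the product of its inputs. Let $\boldsymbol\psi$ consist of all products of at most $d$ segment values, including the empty product.

**Theorem 2.** *The map $\boldsymbol\psi$ is a $(D,W,\epsilon)$-representation of $G$ with*

$$D\le(2m^2)^{d}N^{1/K},\qquad W=12^d\le\epsilon^{-44K}.$$

*On these features, $\mathrm{EG}^\pm$ takes time $N^{1/K}m^{O(K\ln(1/\epsilon))}$ per trial and has regret at most $2\epsilon T$ once $T\ge\epsilon^{-O(K)}\ln N$.*

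*Proof.* We have $D\le(1+m^2N^{1/r})^d$ and $d/r=1/K$, which gives the bound on $D$.

Expand $Q\big(1-(z_1+\dots+z_r)/r\big)$ and replace every positive power of $z_i$ by $z_i$. The result $\tilde Q$ is multilinear and has degree at most $d$. Its norm is at most $12^d$, because the substituted expression has norm 2. By Lemma 1,

$$|\tilde Q(\boldsymbol z)-z_1\cdots z_r|\le\epsilon$$

on $\{0,1\}^r$. The difference is multilinear, so the inequality holds on all of $[0,1]^r$.

Given a path $P$, let $z_i$ be the value of its segment of level $i$, or 1 if that segment is empty. Then $z_1\cdots z_r=\Phi_P(\boldsymbol x)$, and each monomial of $\tilde Q$ is a coordinate of $\boldsymbol\psi$. So $\boldsymbol\psi$ is a representation.

The features can be evaluated in time $O((m+d)D)$. The regret bound follows from (1) and $\ln D\le d\ln(1+rN)$. □

The same features give a bound like Winnow's. Suppose that the inputs are Boolean and the labels are a disjunction of $k\ge2$ path features. The sum of these features is either 0 or at least 1. With $\epsilon=1/(4k)$, some vector of norm at most $kW+1$ therefore separates the examples with margin $1/4$. Run $\mathrm{EG}^\pm$ on the mistaken trials only, with loss $-y_t\hat y_t$ for labels $y_t=\pm1$. By (1) it makes $k^{O(K)}\ln N$ mistakes, in time $N^{1/K}m^{O(K\ln k)}$ per trial.

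## 5 A Lower Bound for All Feature Maps

By Theorem 1 it suffices to treat the subset kernel. As in Razborov's bound for disjointness [Raz03], we average a representation until it becomes a polynomial in one variable. That argument uses second moments, and it stops at dimension $2^{\Omega(\sqrt n)}$. We use moments of high order, which allow a union bound over far more features.

### 5.1 Noise with a Complex Rate

For $g:[3]\to\mathbb C$ and $p\in\mathbb C$, define

$$(A_pg)(a)=p\,g(a)+\frac{1-p}{2}\sum_{b\ne a}g(b).$$

For $p\in[0,1]$ this is an averaging operator. The next lemma shows that it remains a contraction of $L_q$ in a disc of radius $\Omega(1/q)$ around zero. Proving such an inequality for one coordinate and then taking products is the method of complex hypercontractivity [Wei79].

**Lemma 2.** *If $q\ge2$ and $|p|\le1/(300q)$, then $\sum_a|A_pg(a)|^q\le\sum_a|g(a)|^q$.*

*Proof.* We may assume that $\max_a|g(a)|=|g(1)|=1$, and that $\Delta=\max_a|g(a)-g(1)|$ is attained at $a=2$. Put

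$$\mu=\min(1,q\Delta^2),\qquad F(p)=\sum_a|A_pg(a)|^q .$$

We first show that there is slack at $p=0$. The values of $A_0g$ are the three midpoints of the values of $g$, so

$$\sum_a|g(a)|^q-F(0)=\sum_{a<b}\left(\frac{|g(a)|^q+|g(b)|^q}{2}-\Big|\frac{g(a)+g(b)}2\Big|^q\right).$$

Each term is nonnegative by convexity. Let $v=(|g(1)|^2+|g(2)|^2)/2\le1$. The parallelogram law gives

$$\Big|\frac{g(1)+g(2)}2\Big|^q=\Big(v-\frac{\Delta^2}4\Big)^{q/2}\le v^{q/2}e^{-q\Delta^2/8}\le\frac{|g(1)|^q+|g(2)|^q}{2}\,e^{-\mu/8}.$$

Since $|g(1)|=1$, the term for the pair $\{1,2\}$ yields

$$\sum_a|g(a)|^q-F(0)\ge\tfrac12\big(1-e^{-\mu/8}\big)\ge\mu/18.\tag{4}$$

Next we bound $F(p)-F(0)$. Let $h=g-A_0g$. Then $\sum_ah(a)=0$ and $|h(a)|\le\min(2,2\Delta)$. For $\theta\in[0,1]$ put $w=A_{\theta p}g=A_0g+\theta ph$. We have

$$|w(a)|\le1+2|p|,\qquad|w(a)-w(1)|=\frac{|3\theta p-1|}{2}\,|g(a)-g(1)|\le\Delta .$$

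Since $(1+2|p|)^q\le2$, the function $\varphi(z)=|z|^{q-2}\bar z$ is bounded by 2 and is $2q$-Lipschitz on the disc of radius $1+2|p|$. Using $\sum_ah(a)=0$, we get

$$\frac{d}{d\theta}F(\theta p)=q\,\mathrm{Re}\sum_{a=2}^3\big(\varphi(w(a))-\varphi(w(1))\big)\,p\,h(a).$$

Each summand has modulus at most $|p|\min(8,4q\Delta^2)\le8|p|\mu$. Hence $F(p)-F(0)\le16q|p|\mu\le\mu/18$, and (4) finishes the proof. □

For $g:[3]^l\to\mathbb C$, let $A_p^{\otimes l}g$ be the result of applying $A_p$ in each coordinate. Let $\|\cdot\|_q$ be the $L_q$ norm under the uniform distribution on $[3]^l$. Applying Lemma 2 to one coordinate at a time gives

$$\|A_p^{\otimes l}g\|_q\le\|g\|_q\qquad\text{for }|p|\le1/(300q).\tag{5}$$

### 5.2 Dimension versus Norm

Inequality (5) forces the Taylor coefficients in $p$ of every feature to be small at almost every point. We compare this with the rapid decay of a monomial under noise.

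**Theorem 3.** *Let $0<\epsilon\le1/10$, $K\ge1$ and $l=\lfloor n/3\rfloor$, and assume that $l\ge2\cdot10^6K^2\ln(1/\epsilon)$. Every $(D,\epsilon^{-K},\epsilon)$-representation of the subset kernel on $n$ variables, even on Boolean inputs only, satisfies*

$$\ln D\ge\frac{l}{10^6K}.$$

*The same holds for every graph $G$, with $n=\lfloor\log_6N\rfloor$.*

*Proof.* Index $3l$ of the variables by $[l]\times[3]$. For $\boldsymbol b\in[3]^l$, consider the input whose only zeros are the variables $(i,b_i)$. We regard the features $\psi_j$ as functions of $\boldsymbol b$. For $\boldsymbol a\in[3]^l$, the monomial on the variables $(i,a_i)$ becomes the function $f_{\boldsymbol a}$ that is 1 if $b_i\ne a_i$ for all $i$, and 0 otherwise. It satisfies

$$(A_p^{\otimes l}f_{\boldsymbol a})(\boldsymbol a)=(1-p)^l.\tag{6}$$

Put

$$\Lambda=\ln\frac1\epsilon,\qquad q=\frac{l}{10^6K^2\Lambda}\ge2,\qquad R=\frac1{300q},\qquad J=\Big\lceil(K+1)\Lambda+\frac{\ln D}{q}\Big\rceil .$$

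Expand $(A_p^{\otimes l}\psi_j)(\boldsymbol a)=\sum_ih_{j,i}(\boldsymbol a)p^i$. The coefficients are real. Cauchy's formula on the circle $|p|=R$, the triangle inequality in $L_q$ and (5) give $\|h_{j,i}\|_q\le R^{-i}$. So the tails

$$\tau_j(\boldsymbol a)=\sum_{i>J}|h_{j,i}(\boldsymbol a)|\,(R/e)^i$$

satisfy $\|\tau_j\|_q\le\sum_{i>J}e^{-i}\le e^{-J}$. The mean of $\sum_j\tau_j^q$ is therefore at most $De^{-Jq}$. Hence there is a single point $\boldsymbol a$ with

$$\tau_j(\boldsymbol a)\le D^{1/q}e^{-J}\le\epsilon^{K+1}\qquad\text{for all }j.\tag{7}$$

Let $\boldsymbol c$, of norm at most $\epsilon^{-K}$, approximate $f_{\boldsymbol a}$, and define

$$Q(p)=\sum_jc_j\sum_{i\le J}h_{j,i}(\boldsymbol a)\,p^i .$$

For real $p\in[0,R/e]$ the operator $A_p^{\otimes l}$ takes averages, so it preserves the error bound $\epsilon$. By (7), dropping the tails adds at most another $\epsilon$. With (6) we obtain

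$$|Q(p)-(1-p)^l|\le2\epsilon\qquad(0\le p\le R/e).$$

Let $p_0=\Lambda/l$. Then $Q(0)\ge1-2\epsilon$, while $|Q|\le3\epsilon$ on $[p_0,R/e]$. The ratio of the endpoints of this interval is $\rho=300e/(10^6K^2)$. It satisfies $\rho\le1/2$ and $\sqrt{8\rho}\le1/(12K)$. The affine map of the interval onto $[-1,1]$ sends 0 to a point of modulus at most $1+4\rho$. By (2) and $\epsilon\le1/10$,

$$e^{J/(12K)}\ge\frac{1-2\epsilon}{3\epsilon}\ge\epsilon^{-1/3}.$$

Thus $J\ge4K\Lambda$. On the other hand, the definition of $J$ gives $J\le3K\Lambda+(\ln D)/q$. It follows that $\ln D\ge qK\Lambda=l/(10^6K)$.

For a graph $G$, compose its representation with the substitution of Theorem 1. □

Fix $K\ge1$ and $\epsilon\le1/10$, and take any sequence of graphs with $\ln N/\ln m\to\infty$. Theorems 2 and 3, together with the trivial bound $D\le N$ for small $K$, show that the least dimension of a representation of norm $\epsilon^{-K}$ is $N^{\Theta(1/K)}$. The constants in the exponent are absolute and do not depend on the shape of the graphs.

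## 6 Which Graphs Allow Polynomial Time?

We now turn to the problem that Winnow solves. The inputs are Boolean, and the label is a disjunction of at most $k$ path features. Run directly, Winnow makes $O(k\ln N)$ mistakes in time $O(mN)$ per trial [Lit88].

To cover arbitrary algorithms we need a hardness assumption.

**Assumption.** There is a constant $\kappa$ with the following property. For every integer $\Delta\ge1$ there is $\delta>0$ such that, for all large $l$, some map $\Gamma:\{0,1\}^l\to\{0,1\}^{\Delta l}$ has each output bit depending on $\kappa$ input bits, and no circuit of size $2^{\delta l}$ distinguishes its output on a random seed from a uniform string with advantage $1/2$.

Generators of the kind proposed in [Gol00, MST03] are the usual candidates. Daniely and Vardi [DV21] derived hardness of learning DNF from local generators, and our reduction follows their idea. Theorem 1 makes it apply to every graph.

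We also use two known bounds for the class of all $M$ parity functions on a given set of bits. Representing them by homogeneous halfspaces requires dimension at least $\sqrt M$ [For02]. For $M\ge16$, learning them to error $1/4$ under the uniform distribution requires at least $M^{1/3}/2$ statistical queries of tolerance $M^{-1/3}$ [BFJ+94].

**Theorem 4.** *For any family of acyclic graphs, the following are equivalent.*

*(a) $N\le m^{O(1)}$ throughout the family.*

*(b) For each graph and each $k$, some feature map of dimension $(mk)^{O(1)}$ makes all disjunctions of $k$ path features linearly separable.*

*(c) These disjunctions can be learned to error $1/4$ under every distribution with $(mk)^{O(1)}$ statistical queries of tolerance $(mk)^{-O(1)}$.*

*Under the Assumption they are also equivalent to the following.*

*(d) For some function $f$, a possibly randomized on-line algorithm learns these disjunctions with at most $f(k)\ln N$ expected mistakes, in time $(mk)^{O(1)}$ per trial.*

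*Proof.* Suppose that (a) holds. Then $\Phi$ itself gives (b), the statistical query algorithm for disjunctions [Kea98] gives (c), and Winnow gives (d).

Suppose that (a) fails. By Theorem 1, the family contains graphs that embed the subset kernel on $n=\lfloor\log_6N\rfloor$ variables, with $n/\ln m\to\infty$. Since $N\le2^m$, also $m\to\infty$.

To refute (b) and (c), fix any integer $b\ge1$ and put $l=\lceil\log_2m\rceil$. Eventually $n\ge2^{b+1}l$. We can then index variables by triples $(i,\alpha,\sigma)$ with $i\in[l]$, $\alpha\in\mathbb F_2^b$ and $\sigma\in\mathbb F_2$. Encode $\boldsymbol y\in(\mathbb F_2^b)^l$ by setting this variable to 1 exactly when $\alpha\cdot y_i=\sigma$. The parity $\sum_ia_i\cdot y_i$ is then the disjunction of the monomials

$$\prod_{i=1}^lz_{(i,a_i,\sigma_i)}\qquad\text{with }\sigma_1+\dots+\sigma_l=1\text{ in }\mathbb F_2.$$

There are $2^{l-1}\le m$ such monomials. So disjunctions of $k=m$ path features include all $M=2^{bl}\ge m^b$ parities. Since $b$ is arbitrary, the two bounds quoted above contradict (b) and (c).

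To refute (d), put $k=2^\kappa$ and $l=\lfloor n/(2k)\rfloor$. Index variables by triples $(\sigma,i,\beta)$ with $\sigma\in\{0,1\}^\kappa$, $i\in[l]$ and $\beta\in\{0,1\}$. A seed $\boldsymbol a\in\{0,1\}^l$ defines the $k$ monomials $\prod_iz_{(\sigma,i,a_i)}$, one for each $\sigma$. For large $N$ the mistake bound is at most $Cl$, where $C$ is a constant. Take the generator $\Gamma$ for $\Delta=\lceil16C\rceil$.

Suppose that output bit $t$ is a predicate $\pi_t$ of the seed bits $i_1,\dots,i_\kappa$. We define instance $t$ by listing its zeros:

- If $\pi_t(\sigma)=0$, all variables $(\sigma,\cdot,\cdot)$ are zero.
- If $\pi_t(\sigma)=1$, the variables $(\sigma,i_j,1-\sigma_j)$ for $j\in[\kappa]$ are zero.

The monomial for $\sigma$ is 1 exactly when $\pi_t(\sigma)=1$ and $(a_{i_1},\dots,a_{i_\kappa})=\sigma$. So the disjunction equals $\Gamma(\boldsymbol a)_t$, and the instances do not depend on the seed.

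Given a string of length $\Delta l$, run the learner on these instances with the string as labels. Accept if it makes at most $\Delta l/4$ mistakes. By Markov's inequality, outputs of $\Gamma$ are accepted with probability at least $3/4$. By Hoeffding's inequality, a uniform string is accepted with probability at most $e^{-\Delta l/8}$. Fixing the learner's coins gives a circuit of size $m^{O(1)}=2^{o(l)}$ with advantage above $1/2$. This contradicts the Assumption. □

## 7 Allowing the Features to Change

Theorem 3 concerns features chosen before any instance is seen. For the subset kernel we can do better by letting earlier instances switch features off.

Diakonikolas, Kane and Ren [DKR25] learn disjunctions agnostically in the batch setting with time and sample size $2^{\tilde O(n^{1/3})}$. We borrow their idea, which for monomials reads as follows. An instance with few zeros is handled by a polynomial of low degree. An instance with many zeros on which the target is 1 eliminates many variables. We combine this with the blocks of Section 4, and with experts indexed by their update times as in [BPS09].

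Let $K\ge2$, and take $s,r,d$ from (3). Split the $n$ variables into $B=Kr$ blocks of size at most $\lceil n/B\rceil$. Call a monomial *short* if it meets at most $d$ blocks. Since $B/d=K^2$, the number of short monomials is at most

$$(eB/d)^d\,2^{d\lceil n/B\rceil}\le(2eK^2)^d\,2^{n/K^2}.$$

Put $h=\lceil n/r\rceil$ and $M=\lceil h/\epsilon\rceil$. Divide the $T\ge M$ trials into $M$ nonempty epochs of length at most $2T/M$. From each epoch, sample one instance uniformly and independently.

Let $I$ be a set of at most $h$ epochs. Let $U_{t,I}$ be the set of variables that equal 1 in the samples of all epochs in $I$ that ended before trial $t$. We say that $I$ is *awake* in trial $t$ if the current instance has at most $r$ zeros in $U_{t,I}$. There are at most $(2e/\epsilon)^h\le2^{n/K^2+4s}$ sets $I$.

We use one feature for each pair of a set $I$ and a short monomial. It equals the monomial when $I$ is awake, and 0 otherwise. The algorithm runs $\mathrm{EG}^\pm$ on these features with $W=(12K)^d$.

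**Theorem 5.** *Let $K\ge2$ be an integer and $0<\epsilon\le1/2$. Consider the subset kernel on $n$ variables, with Boolean instances and losses that are fixed in advance. The algorithm takes time $n\,2^{2n/K^2}\epsilon^{-O(K\ln K)}$ per trial. Its expected regret is at most $4\epsilon T$ once $T\ge n\,\epsilon^{-O(K\ln K)}$.*

*Proof.* There are $D\le2^{2n/K^2}K^{O(Ks)}$ features, and a trial takes time $O(nD)$. This gives the time bound.

Fix $S\subseteq[n]$. We build a set $I$ epoch by epoch. Call a trial *bad* if the monomial of $S$ is 1 and $I$ is not awake. Add an epoch to $I$ exactly when its sampled trial is bad. Then $S\subseteq U_{t,I}$ at all times. Each addition removes more than $r$ variables from $U_{t,I}$, so $|I|\le h$.

Given the earlier samples, the bad trials of an epoch are determined. The epoch is added with probability equal to the fraction of its trials that are bad. Hence the expected number of bad trials is at most

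$$\frac{2T}{M}\,\mathbb E|I|\le2\epsilon T .$$

Let $z_i$ be the product of the variables of $S$ in block $i$. With $Q$ from Lemma 1, consider $Q\big(\frac1r\sum_{i=1}^B(1-z_i)\big)$. Its argument has norm $2K$. On Boolean inputs it is therefore a combination of short monomials of norm at most $6^d(2K)^d=W$. Put these coefficients on the features belonging to $I$.

When $I$ is awake, at most $r$ of the $z_i$ vanish, so this combination is within $\epsilon$ of the monomial of $S$. When $I$ is not awake the combination is 0, which is exact unless the trial is bad. Its expected total error is thus at most $3\epsilon T$.

The best convex combination of monomials does not depend on the samples. Averaging over $S$ gives a vector of norm at most $W$ that approximates it with the same bound on the expected error. Inequality (1) holds for every outcome of the samples, and its last term is at most $\epsilon T$ for the stated $T$. □

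For constant $\epsilon\le1/10$, take $K=\Theta(\log n/\log\log n)$. Polynomially many trials then suffice, with time

$$2^{O(n(\log\log n)^2/\log^2n)}$$

per trial. By Theorem 3, every fixed representation of polynomial norm has dimension $2^{\Omega(n/\log n)}$. Taking $K=\Theta(n^{1/3})$ instead gives an on-line counterpart of the $2^{\tilde O(n^{1/3})}$ bound of [DKR25].

## 8 Conclusion

When the loss does not decompose, the cost of multiplicative bounds on an acyclic path kernel is governed by the number of paths. For fixed $K$ and accuracy, taking a $K$-th root of the dimension raises the dependence on the accuracy to a power $\Theta(K)$. Up to a factor polynomial in the graph size, every graph admits this exchange, and no fixed representation improves on it. Under the Assumption, Winnow's bound is attainable in polynomial time only when the paths can be listed in polynomial time.

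We have not determined the best trade-off for unrestricted algorithms. Theorem 5 shows that it differs from the trade-off for fixed features on the subset kernel. We do not know whether the exponent $O(1/K^2)$ can be reached on all acyclic graphs.
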